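# Ranking the inputs of a stochastic model at nearly optimal cost, with repetitions at all scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inputs of a stochastic computer model are often ranked by sensitivity indices estimated from a limited number $T$ of calls. The best accuracy over all designs and all estimators is determined, up to logarithmic factors in $T$ and in the number $p$ of inputs. The inputs are independent and the second moment of the output is bounded uniformly in the input. No smoothness is assumed.

A design fixed in advance estimates the square roots of all first-order Sobol indices, or of all Shapley effects, to within about $T^{-1/2}$. An index of size $\varepsilon$ is therefore detected with about $1/\varepsilon$ calls. For every profile of distinct indices with sum at most $1/16$, the minimax miss-ranking error is governed by the number of pairs whose square roots are closer than this threshold. The minimax estimation rate is also found for every semivalue index. Finally, no single number of repetitions is optimal. On a certain model, every nearly optimal procedure, sequential or not, must use about $T/M$ input values at least $M$ times each, at every scale $M$ up to about $T$.

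**Key words.** Explorations, repetitions, Sobol indices, Shapley effects, ranking, minimax, stochastic model.

**AMS subject classifications.** 62C20, 62K05, 62F07, 65C05

## 1. Introduction

A main use of global sensitivity analysis is to order the inputs of a model by importance, as measured by Sobol indices [18] or Shapley effects [17]. When the model is stochastic, the calls must be shared between exploring new input values and repeating old ones. Mazo [13] studied this problem for first-order indices. In his design $n$ explorations are each repeated $m$ times, at a cost of $T=(p+1)nm$ calls. He bounded the miss-ranking error and gave a two-stage procedure that minimizes the bound in $m$. This leaves open what the smallest possible error is, and whether any choice of $m$ approaches it.

Related allocation rules also select one number of repetitions [19, 22]. Replicated designs [20] and rank statistics [4] remove the factor $p+1$ for first-order indices, whereas the simple Monte-Carlo algorithm [6] for Shapley effects retains it. The guarantees for these methods, as for pick-freeze estimators [10], are errors of order $T^{-1/2}$ on the indices. Such errors are poorly suited to ranking. First-order indices and Shapley effects sum to at most the variance, so most of them are small when $p$ is large. Owen's estimator of small indices [16] gains by cancellation between runs, and uncontrollable noise does not cancel.

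Three results are proved, for independent inputs and under the moment condition (2.1) below. Throughout, "about" hides factors that are polynomial in $\log(pT)$.

1. The *square roots* of all first-order indices, or of all Shapley effects, can be estimated to within about $T^{-1/2}$. This is the accuracy of a histogram built from $T$ observations. For a general semivalue index the minimax rate is about $(\kappa/T)^{1/2}$, where $\kappa$ is the explicit sum of weights (2.3).
2. For first-order indices and Shapley effects, the minimax miss-ranking error is determined for every profile of distinct indices with sum at most $1/16$. In particular, exact ranking costs about $\gamma^{-2}$ calls, where $\gamma$ is the smallest gap between the square roots.
3. To reach this cost, repetitions must be made at all scales. For fixed $p$ and a small fixed error probability, the design of [13] needs at least about $\gamma^{-3}$ calls in the worst case. Its two-stage version needs at least about $\gamma^{-8/3}$. Both bounds hold whatever estimator is applied to the data.

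The lower bounds cover all sequential designs and are proved for uniform inputs.

Several tools come from elsewhere. Spreading a budget over dyadic scales is the idea of multilevel Monte-Carlo [5] and of Levin's work investment strategy [7]. Populations of coins are studied in [9, 11, 12], and the prior of Section 5, with rare biased coins, is of the kind used there. Identity (3.1) is the Margulis–Russo formula [15], which also underlies sample reuse for Banzhaf values [21]. Low-order effects of Boolean functions are isolated by polynomial approximation in [1, 14]. For Boolean functions, Shapley effects are the normalized influences of [8], where random restrictions bracket them within constant factors after a truncation of the degree. To the best of our knowledge, results 1–3 are new.

The setting is described in Section 2. The design and its accuracy are given in Section 3. Ranking is treated in Section 4 and the necessity of repetitions at all scales in Section 5. The paper ends with a discussion, and the proofs are collected in Appendices A and B.

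## 2. Sensitivity analysis for stochastic models

### 2.1. Models and designs

The input $X=(X_1,\dots,X_p)$ has independent components and a known law $P$. A call at $x$ returns $Y=f(x,Z)$, where $f$ is measurable and the hidden noise $Z$ is drawn afresh at each call. A *model* is such a mechanism satisfying

$$\mathrm E f(x,Z)^2\le 1\quad\text{for all }x. \tag{2.1}$$

Any other known bound reduces to this one by rescaling. The noise may be heavy-tailed and may depend on $x$ through $f$ in any way. Put $g(x)=\mathrm E f(x,Z)$.

A *procedure* with budget $T\ge2$ makes at most $T$ calls and returns a function of what it has seen. Each point may be chosen from a random seed and the previous outputs. The design is *fixed* if the points depend on the seed only, and *sequential* in general.

In the lower bounds $P$ is uniform on $[0,1)^p$. We write $\chi_j(x)=1$ if $x_j\ge1/2$ and $\chi_j(x)=-1$ otherwise. A *coin model* has outputs in $\{-1,1\}$, so that it is determined by $g$. The letters $c$ and $C$ denote positive universal constants.

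### 2.2. The sensitivity indices

Let $g=\sum_u g_u$, $u\subset\{1,\dots,p\}$, be Sobol's decomposition, and let $\sigma_u^2=\operatorname{Var}g_u(X)$. The components are orthogonal and $\sum_u\sigma_u^2=\operatorname{Var}g(X)\le1$.

**Definition 2.1.** *Let $\mu$ be a probability measure on $[0,1]$. The index of input $j$ associated with $\mu$ is*

$$\phi_j=\sum_{u\ni j}w(|u|)\,\sigma_u^2,\qquad w(k)=\int t^{k-1}\mu(dt). \tag{2.2}$$

These indices are the semivalues [3] of the game $u\mapsto\operatorname{Var}\mathrm E[Y\mid X_u]$. The weights are nonincreasing and $w(1)=1$. The difficulty of the problem will be measured by

$$\kappa=\sum_{k=1}^{r}w(k),\qquad r=\min(p,T). \tag{2.3}$$

| Index | $\mu$ | $w(k)$ | $\kappa$ |
|---|---|---|---|
| first-order | mass at $0$ | $\mathbf 1(k=1)$ | $1$ |
| Banzhaf | mass at $1/2$ | $2^{1-k}$ | $\le2$ |
| Shapley | uniform | $1/k$ | $\le1+\log T$ |
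| total | mass at $1$ | $1$ | $\min(p,T)$ |

The indices are left unnormalized, which does not affect their ranks. Dividing the first-order $\phi_j$ by $\operatorname{Var}Y$ or by $\operatorname{Var}g(X)$ gives the indices of the first and second kind in [13].

## 3. Estimating all the indices at once

### 3.1. One call gives a reading for every input

Let $A$ be a point of the input space and let $\xi\in\{0,1\}^p$. A *call at $A$ with mask $\xi$* keeps the coordinates $A_i$ for which $\xi_i=1$, redraws the others from their laws, and runs the model. If the $\xi_i$ are independent Bernoulli($q$) variables with $0<q<1$, then

$$\mathrm E\left[\frac{Y(\xi_j-q)}{q(1-q)}\,\Big|\,A\right]=\sum_{u\ni j}q^{|u|-1}g_u(A),\qquad j=1,\dots,p. \tag{3.1}$$

When $A\sim P$ and $q^2\sim\mu$, the mean square of the right-hand side is $\phi_j$. Thus one masked call informs on all $p$ indices. The variance degenerates for $q$ near $0$ or $1$, and Algorithm 3.1 corrects this.

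Let $d=\lceil\log_{16}T\rceil$. For $i=1,\dots,d$, put

$$\psi_i=\frac{(2i-1)\pi}{4d},\qquad c_i=\frac{(-1)^{i-1}}{d}\cot\psi_i,\qquad \rho_i=\frac{(2i-1)^{-2}}{\sum_{l=1}^d(2l-1)^{-2}}.$$

Put also

$$v(t)=160d^2+8\min\Big(r,\frac1{1-t}\Big),\qquad \bar v=\int v\,d\mu .$$

A pair $(t,A)$ with $t\in[0,1]$ is called an *anchor*.

**Algorithm 3.1** (One reading at the anchor $(t,A)$). Let $q=\sqrt t$.

- (a) If $q\le1/2$, draw $i$ with probability $\rho_i$ and put $q_i=q+\frac14\sin^2\psi_i$. Call at $A$ with a Bernoulli($q_i$) mask, and set
$$W_j=\frac{c_i}{\rho_i}\,\frac{Y(\xi_j-q_i)}{q_i(1-q_i)}.$$
- (b) If $1/2<q\le1-1/r$, call at $A$ with a Bernoulli($q$) mask and set $W_j=Y(\xi_j-q)/(q(1-q))$.
- (c) Otherwise, if $p\le T$, draw $J$ uniformly in $\{1,\dots,p\}$. Call at $A$ with $\xi_J$ Bernoulli($1/2$) and the other $\xi_i$ Bernoulli($q$). Set $W_j=4p\,\mathbf 1(J=j)(\xi_j-\frac12)Y$.
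- (d) In the remaining case, set $W_j=0$.

Return the vector $(W_1,\dots,W_p)/\sqrt{v(t)}$.

### 3.2. A design with repetitions at all scales

An input may have a large effect on a few of its values, or a faint effect on many. The first situation calls for explorations and the second for repetitions. Algorithm 3.2 gives an equal share of the budget to each intermediate situation.

**Algorithm 3.2** (Estimate the indices). If $T<136$, return zeros. Otherwise let $L$ be the largest integer such that $68L^22^L\le T$.

*Design.* For each level $k=0,\dots,L$, draw $2^{L-k}$ independent anchors, with $t\sim v(t)\mu(dt)/\bar v$ and $A\sim P$ independent. At each anchor of level $k$, take the following independent readings:

- for each $l=0,\dots,k$, $L$ blocks of $16\cdot2^l$ readings;
- two final blocks of $2^k$ readings.

*Estimation.* For each $j$, use the $j$th coordinates of the readings.

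1. At a given anchor, say that test $l$ *fires* if at least half of its $L$ block averages exceed $2\cdot2^{-l/2}$ in absolute value.
2. The *score* of an anchor of level $k$ is the product of its two final block averages if test $k$ is the first to fire. It is zero otherwise.
3. Let $\widehat V_j$ be the sum over the levels of the average score at that level. Return $\widehat\phi_j=\bar v\max(\widehat V_j,0)$.

The design is fixed, and the same calls serve all the inputs.

### 3.3. Performance

**Theorem 3.1.** *Assume (2.1). Algorithm 3.2 makes at most $T$ calls and, for every $j$,*

$$\mathrm E\Big(\sqrt{\widehat\phi_j}-\sqrt{\phi_j}\Big)^2\le C\,\frac{(\kappa+\log^2T)\log^2T}{T}.$$

*Let $0<\delta<1$, and let $R$ be the smallest odd integer with $R\ge8\log(p/\delta)$. Run the algorithm $R$ times with budget $\lfloor T/R\rfloor$ and take coordinatewise medians $\widetilde\phi_j$. Then, with probability at least $1-\delta$,*

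$$\max_j\Big(\sqrt{\widetilde\phi_j}-\sqrt{\phi_j}\Big)^2\le C\,\frac{(\kappa+\log^2T)\log^2T\,\log(2p/\delta)}{T}.$$

An error $\eta$ on the square root is an error of at most $2\eta\sqrt{\phi_j}+\eta^2$ on the index. For first-order indices and Shapley effects, the error is therefore at most about $\sqrt{\phi_j/T}+1/T$. The first bound is then free of $p$, and the second is logarithmic in $p$.

**Theorem 3.2.** *Let the inputs be uniform. For every $\mu$ and every sequential procedure with budget $T$ that returns estimates $\widehat\phi_j\ge0$, there is a coin model on which*

$$\max_j\Big(\sqrt{\widehat\phi_j}-\sqrt{\phi_j}\Big)^2\ge\frac{\kappa}{16\,T(1+\log T)}$$

*with probability greater than $1/10$.*

Hence the minimax rate is about $(\kappa/T)^{1/2}$ for every semivalue, and sequential designs gain at most logarithmic factors. Shapley effects lie on a boundary. If $w(k)=O(1/k)$, the cost is at most logarithmic in $p$. If $w(k)$ is of order $k^{-\alpha}$ with $0\le\alpha<1$, the squared error is larger by a factor of about $r^{1-\alpha}$.

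*Remark 3.3.* The denominator of the indices of the second kind can be estimated in the same way. Apply Lemma B.1 with two independent points as the anchor, and half the difference of their outputs as the reading. This estimates $\varsigma=(\operatorname{Var}g(X))^{1/2}$ to within about $T^{-1/2}$. If $\varsigma$ and $\sqrt{\phi_j}$ are both known to within $\eta\le\varsigma/2$, then their ratio $\sqrt{\phi_j}/\varsigma$ is known to within $4\eta/\varsigma$.

## 4. The optimal miss-ranking error

Let $R_j=\sum_i\mathbf 1(\phi_i\le\phi_j)$ be the rank of input $j$. Following [13], estimated ranks $\widehat R_j$ are judged by the miss-ranking error

$$\mathrm{MRE}=\mathrm E\sum_{j=1}^p|\widehat R_j-R_j|.$$

For a vector $b$ of nonnegative numbers, let

$$Q_b(\eta)=\#\big\{(j,k):j<k,\ |\sqrt{b_j}-\sqrt{b_k}|\le\eta\big\}.$$

**Theorem 4.1.** *Fix $\mu$ and put $\eta_T^2=C(\kappa+\log^2T)\log^2T\,\log(pT)/T$, with $C$ large enough.*

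*(i) Rank the medians of Theorem 3.1, computed with $\delta=1/(p^2T)$. On every model satisfying (2.1),*

$$\mathrm{MRE}\le2Q_\phi(\eta_T)+1/T.$$

*If $Q_\phi(\eta_T)=0$, the ranking is exact with probability at least $1-1/T$.*

*(ii) Let the inputs be uniform, and let $0\le b_1<\dots<b_p$ satisfy $\sum_jb_j\le1/16$. For every sequential procedure with budget $T$, even one that knows $b$, there is a coin model whose indices are a permutation of $b$ and on which*

$$\mathrm{MRE}\ge\frac18\,Q_b\Big(\frac1{10\sqrt T}\Big).$$

*If the right-hand side is positive, there is also such a model on which the ranking is wrong with probability at least $1/4$.*

For first-order, Banzhaf and Shapley indices, the thresholds in (i) and (ii) differ only by logarithmic factors. One procedure, which ignores the profile, is then nearly minimax for every profile in (ii). The sum of these indices never exceeds one, so the condition on $\sum_j b_j$ restricts their size only by a constant factor.

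**Example 1.** Let $b_j=j/(16p^2)$. The smallest gap between square roots is of order $p^{-3/2}$. Exact ranking by first-order indices or Shapley effects therefore costs about $p^3$ calls. The gaps between the indices themselves are of order $p^{-2}$. A guarantee of order $T^{-1/2}$ on the indices resolves them only after $p^4$ calls, or $p^5$ if each sample costs $p+1$ calls.

## 5. No single number of repetitions is optimal

It remains to see whether the spread of repetitions in Algorithm 3.2 is needed. The *count* of a value of the first input is the number of calls that use it, whatever the other coordinates are. Let $n(M)$ be the number of values whose count is at least $M$. Always $n(M)\le T/M$.

Say that a procedure is *$(\gamma,\delta)$-reliable* if it orders inputs 1 and 2 correctly with probability at least $1-\delta$ on every model such that $|\sqrt{\phi_1}-\sqrt{\phi_2}|\ge\gamma$. By Theorem 3.1, for fixed $\delta$, about $\gamma^{-2}$ calls suffice for first-order indices and Shapley effects.

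**Theorem 5.1.** *Let $p\ge2$ and let the inputs be uniform. Let $\mu$ be arbitrary, $0<\gamma\le1/5$ and $0<\delta\le1/10$. Suppose that a sequential procedure with budget $T$ is $(\gamma,\delta)$-reliable, and put $\lambda=\log(2T/\delta)$. Then $T\ge1/(17\gamma^2)$. Moreover, on the coin model $g=\gamma\chi_2$,*

$$\mathrm P\Big(n(M)\ge\frac{c}{\gamma^2\lambda M}\Big)\ge1-7\delta\qquad\text{for every integer } 1\le M\le\frac{c\,\delta}{\gamma^4\lambda T}.$$

If $\delta$ is fixed and $T$ is about $\gamma^{-2}$, the theorem says that $n(M)$ is about $T/M$ at each scale $M$ up to about $T$. In other words, the counts must follow Zipf's law up to logarithmic factors.

**Corollary 5.2.** *Keep the assumptions of Theorem 5.1.*

*(i) If the counts never exceed $m$, then $T\lambda\ge c\,\delta\,\gamma^{-4}/(m+1)$.*

*(ii) Let $s\ge1$ be an integer with $7(s+1)\delta<1$, and let $h\ge1$. Suppose that the nonzero counts almost surely lie in a union of $s$ intervals of the form $[m,hm]$, which may depend on the data. Then*

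$$T\lambda\ge\frac{c\,\delta}{3h}\,\gamma^{-2-2/(s+1)}.$$

In Algorithm 2.1 of [13], the counts are $2m$ and $(p-1)m$. Part (ii) applies with $h=p$ and $s=1$, and gives the exponent $3$ for every choice of $m$. The two-stage procedure of [13] has $s=2$, which gives the exponent $8/3$. For fixed $p$, pick-freeze designs with a bounded number of repetitions fall under part (i) and have exponent at least $4$. The optimal exponent for first-order indices and Shapley effects is $2$.

## 6. Discussion

The tradeoff between explorations and repetitions has been settled in the minimax sense, up to logarithmic factors and under (2.1). Its solution is a distribution of repetitions, with about $T/M$ values used at least $M$ times. This is consistent with [13, 19], where a constant number of repetitions minimizes a variance for a fixed model as $T$ grows. Here the guarantee must hold uniformly over models, including those whose indices are as small as the budget can resolve.

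Several questions remain.

- The logarithmic factors in the upper and lower bounds do not match.
- The constants in Algorithm 3.2 were chosen to shorten the proofs. They are large, and no numerical study has been made.
- When $\kappa$ is large, as for total indices, the minimax estimation rate is known, but the two thresholds of Theorem 4.1 are far apart.
- Dependent inputs, and models whose second moment is unbounded in $x$, are not covered.

## Appendix A. Proofs

Two standard facts are used repeatedly. First, the Kullback–Leibler divergence between laws on $\{-1,1\}$ with means $a$ and $a'$ is at most their chi-square divergence $(a-a')^2/(1-a'^2)$. Second, suppose that the divergence between the outputs of two models is at most $K$ at every $x$. By the chain rule, the divergence between the data of any sequential procedure under the two models is then at most $TK$.

### Proof of Theorem 3.1

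For $q=\sqrt t$, put

$$G_j(t,A)=\sum_{u\ni j}q^{|u|-1}g_u(A),\qquad \widetilde G_j(t,A)=\mathrm E[W_j\mid t,A].$$

Let $\|\cdot\|$ be the norm of $L^2(\mu\otimes P)$. By orthogonality, $\|G_j\|^2=\phi_j$.

**Lemma A.1.** *For every $j$,*

$$\mathrm E[W_j^2\mid t,A]\le v(t),\qquad \|\widetilde G_j-G_j\|^2\le\frac{4+e^2\kappa}{T},\qquad \bar v\le160d^2+13\kappa.$$

*Proof.* Redrawing a coordinate integrates out every component that depends on it. Hence

$$\mathrm E[Y\mid A,\xi]=\sum_ug_u(A)\prod_{i\in u}\xi_i .$$

For a Bernoulli($q$) mask,

$$\mathrm E\Big[(\xi_j-q)\prod_{i\in u}\xi_i\Big]=\mathbf 1(j\in u)\,q^{|u|-1}q(1-q),$$

which proves (3.1). By (2.1), $\mathrm E[Y^2\mid A,\xi]\le1$. The variable in (3.1) therefore has conditional second moment at most $1/(q(1-q))$.

*Case (a).* The $q_i$ are the Chebyshev nodes of $[q,q+1/4]\subset[0,3/4]$. Indeed, they are the images under $x\mapsto q+(1-x)/8$ of the zeros $x_i=\cos2\psi_i$ of the Chebyshev polynomial $\mathcal T_d$. The value of the $i$th Lagrange polynomial at $x=1$, which corresponds to $q$, is

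$$\frac{\mathcal T_d(1)}{(1-x_i)\mathcal T_d'(x_i)}=\frac{(-1)^{i-1}\sin2\psi_i}{d(1-\cos2\psi_i)}=c_i.$$

Moreover, $\prod_i|q-q_i|=8^{-d}2^{1-d}\mathcal T_d(1)=2\cdot16^{-d}$.

Let $e_k=\sum_ic_iq_i^k-q^k$. If $k<d$, then $e_k=0$. If $k\ge d$, the interpolation remainder formula gives, for some $z\in[0,3/4]$,

$$|e_k|=\binom kd z^{k-d}\cdot2\cdot16^{-d}\le(1-z)^{-d}\cdot2\cdot16^{-d}\le2\cdot4^{-d}.$$

The first inequality holds because a binomial probability is at most one. By (3.1),

$$\widetilde G_j-G_j=\sum_{u\ni j}e_{|u|-1}g_u(A).$$

Its mean square over $A$ is at most $4\cdot16^{-d}\le4/T$.

For the second moment, $\cot\psi\le1/\psi$ gives $|c_i|\le4/(\pi(2i-1))$. Since $\rho_i\ge8/(\pi^2(2i-1)^2)$, we have $c_i^2/\rho_i\le2$. Next, $\sin\psi_i\ge(2i-1)/(2d)$ and $1-q_i\ge1/4$, so that $q_i(1-q_i)\ge(2i-1)^2/(64d^2)$. Therefore

$$\mathrm E[W_j^2\mid t,A]\le\sum_i\frac{c_i^2}{\rho_i\,q_i(1-q_i)}\le128d^2\sum_i(2i-1)^{-2}\le160d^2 .$$

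*Case (b).* Here $\widetilde G_j=G_j$. The second moment is at most $2/(1-q)$, which is at most both $2r$ and $4/(1-t)$.

*Case (c).* On $\{J=j\}$, the computation that proves (3.1) gives $\mathrm E[(\xi_j-\frac12)Y\mid t,A,J]=G_j/4$. Hence $\widetilde G_j=G_j$, and the second moment is at most $4p=4r$. Since $1-t\le2(1-q)<2/r$, this is at most $v(t)$.

*Case (d).* Here $r=T$ and $q>1-1/T$. The mean square of $\widetilde G_j-G_j=-G_j$ over $A$ is at most one. The $\mu$-measure of the values of $t$ concerned is at most

$$w(T)(1-1/T)^{-2(T-1)}\le e^2w(T)\le e^2\kappa/T,$$

because $w$ is nonincreasing.

The first two claims follow from the four cases. For the third, $1-t^r\ge(1-e^{-1})\min(1,r(1-t))$. Thus

$$\kappa=\int\sum_{k=0}^{r-1}t^k\,\mu(dt)\ge(1-e^{-1})\int\min\Big(r,\frac1{1-t}\Big)\mu(dt),$$

and $8/(1-e^{-1})<13$. ∎

We now prove the theorem. If $T<136$, the first bound is trivial because $\phi_j\le1$. Otherwise, an anchor of level $k$ uses at most $(32L+2)2^k$ calls. The total is at most $(L+1)(32L+2)2^L\le68L^22^L\le T$. The maximality of $L$ gives $2^{-L}\le544L^2/T$, and also $L\le\log_2T$.

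By Lemma A.1, the $j$th coordinate of a reading has conditional second moment at most one. Its conditional mean is $\theta=\widetilde G_j/\sqrt{v(t)}$. Under the law of the anchors, $\mathrm E\theta^2=\|\widetilde G_j\|^2/\bar v$. Lemma B.1 gives

$$\mathrm E\Big(\sqrt{\widehat\phi_j}-\|\widetilde G_j\|\Big)^2\le188\,\bar v\,2^{-L}.$$

By the triangle inequality and Lemma A.1,

$$\mathrm E\Big(\sqrt{\widehat\phi_j}-\sqrt{\phi_j}\Big)^2\le376\,(160d^2+13\kappa)\,\frac{544L^2}{T}+\frac{2(4+e^2\kappa)}{T}.$$

This proves the first bound.

The second bound is trivial if $\lfloor T/R\rfloor<136$, since $R\le C\log(2p/\delta)$. Otherwise, apply the first bound with budget $\lfloor T/R\rfloor$, which does not increase $\kappa$. By Markov's inequality, the squared error of each run exceeds four times that bound with probability at most $1/4$. By Hoeffding's inequality, the squared error of the median does so with probability at most $e^{-R/8}\le\delta/p$. A union bound over $j$ completes the proof. ∎

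### Proof of Theorem 3.2

Choose $k\le r$ that maximizes $kw(k)$, so that $\kappa\le kw(k)(1+\log T)$. Put $a^2=k/(4T)$ and $\eta=a\sqrt{w(k)}/2$. Then $\eta^2\ge\kappa/(16T(1+\log T))$.

Draw $u$ uniformly among the subsets of $\{1,\dots,k\}$, and consider the coin model $g=a\prod_{j\in u}\chi_j$. Its indices satisfy $\sqrt{\phi_j}\ge2\eta$ for $j\in u$, and $\phi_j=0$ otherwise. If all the errors on the square roots are smaller than $\eta$, thresholding at $\eta$ recovers $u$.

Suppose that this happens with probability at least $9/10$ for every $u$. Let $\mathsf h$ be the binary entropy in nats. By Fano's inequality, the mutual information between $u$ and the data is at least

$$0.9\,k\log2-\mathsf h(0.1)>0.29\,k.$$

However, this information is at most the average divergence from the data under the fair coin model, which is at most $Ta^2=k/4$. This is a contradiction. ∎

### Proof of Theorem 4.1

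(i) With probability at least $1-1/(p^2T)$, all the square roots are estimated to within $\eta_T/2$. On this event, every pair not counted by $Q_\phi(\eta_T)$ is ordered correctly. Each remaining pair contributes at most two to $\sum_j|\widehat R_j-R_j|$. Off this event, the sum is at most $p^2$. Both claims follow.

(ii) *A model with the prescribed indices.* For $\alpha_j\in[0,\pi/4]$, consider the coin model

$$g=\frac12\sin\Big(\sum_j\alpha_j\chi_j\Big)=\frac12\operatorname{Im}\prod_j(\cos\alpha_j+\mathrm i\chi_j\sin\alpha_j).$$

Put $y_j=\sin^2\alpha_j$. Expanding the product gives

$$\sigma_u^2=\frac14\,\mathbf 1(|u|\text{ odd})\prod_{i\in u}y_i\prod_{i\notin u}(1-y_i).$$

Let the $B_i$ be independent Bernoulli($y_i$) variables, and let $\omega(n)=w(n+1)\mathbf 1(n\text{ even})$. Then

$$\phi_j=\frac{y_j}4\,\mathrm E\,\omega\Big(\sum_{i\ne j}B_i\Big),\qquad \phi_j-\phi_k=\frac{y_j-y_k}4\,\mathrm E\,\omega\Big(\sum_{i\ne j,k}B_i\Big). \tag{A.1}$$

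The second identity follows from the first by conditioning on $B_k$ in $\phi_j$ and on $B_j$ in $\phi_k$. The terms in $y_jy_k$ cancel.

On the box $\prod_j[4b_j,8b_j]$ we have $\sum_jy_j\le1/2$. Since $\omega(0)=1$ and $0\le\omega\le1$, both expectations in (A.1) lie in $[1/2,1]$. The continuous map

$$y\mapsto\Big(4b_j\Big/\mathrm E\,\omega\Big(\sum_{i\neq j}B_i\Big)\Big)_{j\le p}$$

therefore sends the box into itself. By Brouwer's theorem it has a fixed point, at which $\phi=b$.

At this point, (A.1) gives $|y_j-y_k|\le8|b_j-b_k|$. Since $\sqrt{y_j}\ge2\sqrt{b_j}$ and the arcsine is $\sqrt2$-Lipschitz on $[0,2^{-1/2}]$,

$$|\alpha_j-\alpha_k|\le\sqrt2\,|\sqrt{y_j}-\sqrt{y_k}|\le4\sqrt2\,|\sqrt{b_j}-\sqrt{b_k}|. \tag{A.2}$$

*Exchanging two inputs.* For a permutation $\tau$, assign the angle $\alpha_{\tau(j)}$ to input $j$. In the resulting model, input $j$ has rank $\tau(j)$.

Let $(i,i')$ be a pair of ranks counted by $Q:=Q_b(1/(10\sqrt T))$. Exchanging these two ranks changes $g$ by at most $|\alpha_i-\alpha_{i'}|$ at every point. By (A.2) and $|g|\le1/2$, the divergence between the two laws of the data is at most

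$$T\cdot\frac43\cdot\frac{32}{100T}<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\widehat\tau$ be a permutation that orders the inputs as $\widehat R$ does, with ties broken by label. In the two models above, the probabilities that $\widehat\tau$ inverts the exchanged inputs sum to at least $1/2$. Now draw $\tau$ uniformly. The inputs of ranks $i$ and $i'$ are then inverted with probability at least $1/4$. This proves the last claim. It also shows that the expected number of inverted pairs is at least $Q/4$.

By the Diaconis–Graham inequality [2], the number of pairs ordered differently by two permutations $\widehat\tau$ and $\tau$ is at most $\sum_j|\widehat\tau(j)-\tau(j)|$. Sorting minimizes $\sum_j|\tau'(j)-\widehat R_j|$ over permutations $\tau'$. The triangle inequality thus gives

$$\sum_j|\widehat\tau(j)-\tau(j)|\le2\sum_j|\widehat R_j-\tau(j)|.$$

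Hence the MRE, averaged over $\tau$, is at least $Q/8$. ∎

### Proof of Theorem 5.1

*Step 1. Reduction to a test.* Let $\theta:[0,1)\to[-1,1]$ be measurable. Answer each call at $x$ as follows. Toss a coin with values $\pm1$ and mean $\theta(x_1)$. With probability $1/2$ return its outcome. Otherwise return an independent sign with mean $2\gamma\chi_2(x)$.

This is the coin model $g=\theta(x_1)/2+\gamma\chi_2$. It is additive, so for every $\mu$ we have $\phi_1=\operatorname{Var}\theta(X_1)/4$ and $\phi_2=\gamma^2$. Include the auxiliary randomness in the seed, and regard the tosses of the $\theta$-coins as the data.

Let $\mathcal A$ be the event that the procedure declares $\phi_2>\phi_1$, and let $\mathrm P_0$ be the law under $\theta=0$. Reliability gives $\mathrm P_0(\mathcal A)\ge1-\delta$. It also gives $\mathrm P_\theta(\mathcal A)\le\delta$ whenever $\operatorname{Var}\theta(X_1)\ge16\gamma^2$.

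Put $\varepsilon=17\gamma^2<1$. Taking $\theta=\sqrt\varepsilon\chi_1$ and using Pinsker's inequality, we get $0.8\le\sqrt{T\varepsilon/2}$. Hence $T\varepsilon\ge1$, which is the first claim.

*Step 2. A prior adapted to the scale $M$.* Let $M$ be an integer with

$$1\le M\le\frac{\delta}{256\,\varepsilon^2\lambda T}. \tag{A.3}$$

Put $a^2=1/(2\lambda M)$ and $\beta=\varepsilon/a^2$. Then $a\le1/2$, and $\beta\le\delta/(128\,\varepsilon T)\le1/2$.

Cut $[0,1)$ into $D$ equal half-open cells. Independently on each cell, let $\theta$ equal $a$, $-a$ or $0$ with probabilities $\beta/2$, $\beta/2$ and $1-\beta$. As $D\to\infty$, $\operatorname{Var}\theta(X_1)$ tends in probability to $\varepsilon>16\gamma^2$.

Given the seed, the procedure is a finite binary tree, so it can use only finitely many values of $x_1$. For $D$ large, these values lie in distinct cells. By dominated convergence, the mixture law of the data converges in total variation to the law $\mathrm P_1$ under which distinct values receive independent means. Therefore $\mathrm P_1(\mathcal A)\le\delta$.

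*Step 3. The likelihood ratio.* For a value tossed $k$ times, with outcomes $Y_1,\dots,Y_k$ and sum $S$, put $F^\pm=\prod_i(1\pm aY_i)$ and

$$F=\tfrac12(F^++F^-)=(1-a^2)^{k/2}\cosh(S\operatorname{artanh}a).$$

The likelihood ratio of $\mathrm P_1$ to $\mathrm P_0$ is

$$\Lambda=\prod(1-\beta+\beta F),$$

where the product runs over the values used. Since $\operatorname{artanh}a\le1.1a$, we have $F\le\cosh1.1<2$ whenever $|S|\le1/a$.

Define $\Lambda^*$ in the same way, but freeze the factor of a value as soon as it has been tossed $M$ times or $|S|>1/a$. A toss with outcome $Y$ multiplies $\Lambda^*$ by $1+\zeta Y$, where $\zeta$ is determined by the past. If the value is frozen, then $\zeta=0$. Otherwise

$$|\zeta|=\frac{\beta a\,|F^+-F^-|/2}{1-\beta+\beta F}\le\frac{\beta aF}{1-\beta}\le4a\beta .$$

Thus $\mathrm E_0\Lambda^*=1$ and $\mathrm E_0(\Lambda^*)^2\le\exp(16a^2\beta^2T)$. By (A.3),

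$$16a^2\beta^2T=32\,\varepsilon^2\lambda MT\le\delta/8.$$

Chebyshev's inequality gives

$$\mathrm P_0(\Lambda^*<1/2)\le4(e^{\delta/8}-1)\le\delta .$$

Let $\mathcal E$ be the event that, for every value, $|S|\le1/a$ throughout its first $M$ tosses. Under $\mathrm P_0$, the $i$th value to be used can be regarded as reading the $i$th of $T$ independent sequences of fair signs. Hoeffding's maximal inequality gives

$$\mathrm P_0(\mathcal E^c)\le2T\exp\Big(-\frac1{2Ma^2}\Big)=2Te^{-\lambda}=\delta.$$

*Step 4. Change of measure.* On $\mathcal E$, a value with count less than $M$ has the same factor in $\Lambda$ and in $\Lambda^*$. Any other value has a factor at least $1-\beta$ in $\Lambda$ and at most $1+\beta$ in $\Lambda^*$. Since $(1+\beta)/(1-\beta)\le1+4\beta$, on $\mathcal E$ we have

$$\Lambda\ge\Lambda^*(1+4\beta)^{-n(M)}.$$

Let $\mathcal B=\{n(M)\le1/(6\beta)\}$. On $\mathcal B\cap\mathcal E\cap\{\Lambda^*\ge1/2\}$, we get $\Lambda\ge e^{-2/3}/2\ge1/4$. Consequently,

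$$\delta\ge\mathrm P_1(\mathcal A)\ge\tfrac14\,\mathrm P_0\big(\mathcal A\cap\mathcal B\cap\mathcal E\cap\{\Lambda^*\ge1/2\}\big)\ge\tfrac14\big(\mathrm P_0(\mathcal B)-3\delta\big).$$

Hence $\mathrm P_0(\mathcal B)\le7\delta$. Finally, $1/(6\beta)=1/(204\gamma^2\lambda M)$ and $256\varepsilon^2<10^5\gamma^4$. The theorem follows with $c=10^{-5}$. ∎

### Proof of Corollary 5.2

(i) Since $n(m+1)=0$ and $7\delta<1$, the integer $m+1$ must lie outside the range of Theorem 5.1.

(ii) Put $B=\gamma^2\lambda T/c$. Since $T\ge1/(17\gamma^2)$, we have $B\ge1$. Theorem 5.1 says that, for each integer $1\le M\le\delta/(\gamma^2B)$, the inequality $n(M)\ge T/(BM)$ holds with probability at least $1-7\delta$.

When it holds, let $m$ be the smallest count that is at least $M$. Then $T\ge m\,n(M)$, so that $m\in[M,BM]$.

Put $M_i=\lceil2hB\rceil^i$ for $i=0,\dots,s$, and suppose that $M_s\le\delta/(\gamma^2B)$. With probability at least $1-7(s+1)\delta>0$, each interval $[M_i,BM_i]$ contains a count. Any two of these $s+1$ counts differ by a factor of at least $2h$. They cannot all lie in $s$ intervals of the form $[m,hm]$, which is a contradiction.

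Hence $(3hB)^s\ge M_s>\delta/(\gamma^2B)$, and therefore $3hB>(\delta/\gamma^2)^{1/(s+1)}$. The claim follows because $\delta^{1/(s+1)}\ge\delta$. ∎

## Appendix B. Estimating a root mean square by repetitions at all scales

**Lemma B.1.** *Let anchors be drawn independently from any fixed law. Given the anchors, let all readings be independent. Suppose that those at a given anchor are identically distributed real variables, with mean $\theta$ depending on the anchor and second moment at most one. Let $V=\mathrm E\theta^2$, $L\ge1$ and $N=2^L$. Form $\widehat V$ as in Algorithm 3.2. Then*

$$\mathrm E\Big(\sqrt{\max(\widehat V,0)}-\sqrt V\Big)^2\le\frac{188}N.$$

*Proof.* Note that $\theta^2\le1$. Fix an anchor and imagine that all the tests $0,\dots,L$ are performed on it. Let $H$ be the first one to fire, with $H=\infty$ if none does. A prime denotes probability or expectation given the anchor.

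*The tests.* By Chebyshev's inequality, a block average of test $l$ deviates from $\theta$ by $2^{-l/2}$ or more with probability at most $1/16$. The probability that at least half of the $L$ blocks do so is at most $2^L16^{-L/2}=1/N$. It follows that

$$\mathrm P'(\text{test }l\text{ fires})\le1/N\quad\text{if }\theta^2\le2^{-l}, \tag{B.1}$$

$$\mathrm P'(\text{test }l\text{ does not fire})\le1/N\quad\text{if }\theta^2\ge9\cdot2^{-l}. \tag{B.2}$$

Let $U_k$ be the score of an anchor of level $k$. Given the anchor, the two final blocks are independent of each other and of the tests. Therefore

$$\mathrm E'U_k=\theta^2\,\mathrm P'(H=k),\qquad \mathrm E'U_k^2\le(\theta^2+2^{-k})^2\,\mathrm P'(H=k).$$

*The bias.* We have $V-\mathrm E\widehat V=\mathrm E[\theta^2\mathrm P'(H=\infty)]$. The integrand is at most $9/N$ if $\theta^2<9/N$. By (B.2) with $l=L$, it is at most $1/N$ otherwise. The absolute bias is thus at most $9/N$.

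*The variance.* The anchors are independent and level $k$ has $N2^{-k}$ of them. Hence

$$\operatorname{Var}\widehat V\le\frac1N\,\mathrm E\sum_{k=0}^L2^k(\theta^2+2^{-k})^2\,\mathrm P'(H=k).$$

For a given anchor, split the sum into three parts.

- If $\theta^2\le2^{-k}$, then (B.1) bounds the $k$th term by $4\cdot2^{-k}/N$. These terms sum to at most $8/N$.
- If $2^{-k}<\theta^2<18\cdot2^{-k}$, the $k$th term is at most $4\cdot2^k\theta^4\,\mathrm P'(H=k)\le72\,\theta^2\,\mathrm P'(H=k)$. These terms sum to at most $72\theta^2$.
- If $\theta^2\ge18\cdot2^{-k}$, then $k\ge1$, and $H=k$ requires that test $k-1$ does not fire. By (B.2), the $k$th term is at most $4\cdot2^k\theta^2/N$. These terms sum to at most $8\theta^2$.

Adding the squared bias, we obtain

$$\mathrm E(\widehat V-V)^2\le\frac{80V}N+\frac{108}{N^2}.$$

Replacing $\widehat V$ by its positive part does not increase the error.

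*The square root.* For $x\ge0$, we have $(\sqrt x-\sqrt V)^2\le|x-V|$. If $V>0$, we also have $(\sqrt x-\sqrt V)^2\le(x-V)^2/V$. When $V\ge1/N$, the second inequality gives the bound $188/N$. When $V<1/N$, the first inequality and the Cauchy–Schwarz inequality give $\sqrt{188}/N$. ∎
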